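# Untuned Hidden Nodes Match Tuned Ones on Hilbert Balls, Weight for Weight up to Logarithms: Bias-Free Hard-Limit and ReLU Networks With Rotation-Invariant Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Networks with untuned hidden nodes are universal approximators, but universality does not say how much is lost by not tuning. This paper answers that question, up to logarithms and in every dimension $d$, for all compact Hilbert balls of targets and all Gaussian priors. The nodes are hard-limit or ReLU nodes, either bias-free with rotation-invariant inputs or biased with a specific Student input law. Suppose that $n$ tuned nodes, with output weights of total size at most $B$, attain error $\varepsilon$. Then $nd\,\mathrm{polylog}(ndB/\varepsilon)$ fixed or independent random nodes attain error $1.01\varepsilon$. These nodes, or their sampling distribution, depend on the class or prior but not on the target. The order $nd$ is necessary, and it is the number of adjustable weights of the tuned network. The proof rests on a dimension-free inequality which bounds the gain from $n$ new nodes by the gain at the best two node positions. Under the same assumptions on the nodes, it also shows that for every single target, incremental growth by a bounded number of nodes per step matches the tuned network with $n\,\mathrm{polylog}(ndB/\varepsilon)$ nodes.**

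***Index Terms*—Feedforward network, Gaussian prior, incremental construction, random hidden nodes, shared hidden nodes, threshold network.**

## I. Introduction

A single-hidden-layer feedforward network (SLFN) can be fitted by tuning all of its weights, or by fixing the hidden nodes in advance and solving a linear problem for the output weights. The second method is much simpler, and it lets many learning machines share one hidden layer. It is therefore important to know what it costs.

We write an SLFN with $n$ additive nodes as

$$f_n(x)=\sum_{i=1}^n\beta_i\,\sigma(a_i\cdot x),\qquad a_i\in\mathbb S,\quad \beta_i\in\mathbb R \tag{1}$$

where $\mathbb S$ is the unit sphere of $\mathbb R^d$ and $d\ge2$. The activation is the hard limit $\sigma(y)=\operatorname{sgn}y$, for which we set $k=0$, or the ReLU $\sigma(y)=\max(y,0)$, for which $k=1$. Errors are measured in $L^2(\mu)$ under either of two input models.

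- **Model A (no biases).** The probability measure $\mu$ is rotation invariant and has no atom at $0$. If $k=1$, it has finite variance and is scaled so that $\int x_1^2\,d\mu=1$. Gaussian inputs and uniform inputs on a sphere are examples.
- **Model B (biases).** Here $x=(\tilde x,1)$, and $\tilde x\in\mathbb R^{d-1}$ has density proportional to $(1+|\tilde x|^2)^{-d/2-k}$.

A tuned network (1) has $nd$ adjustable parameters. An untuned network with $M$ nodes has $M$.

Igelnik and Pao [3] and Huang, Chen, and Siew [1] gave universal approximation theorems for random hidden nodes. One motivation in [1] is an observation attributed there to Baum [2]: in simulations, nothing was gained by adjusting both levels of weights. This cannot hold for all target classes. Barron [4] found a class on which tuned nodes beat every fixed basis by a margin that grows rapidly with $d$. Yehudai and Shamir [5] showed that even a single neuron can be hard for random nodes.

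Positive results are known for particular classes. Petrushev [6] and Liu, Mao, and Xu [7] obtained optimal Sobolev rates with fixed nodes. Random nodes were treated in [7] and by Fu and Wang [8]. Bach [9] and He *et al.* [10] studied the Hilbert ball generated by a distribution on the nodes themselves. Linear and nonlinear approximation of certain random processes in one variable were compared in [11], [12]. Such results compare tuned and untuned approximation by computing rates. They do not cover classes whose rates are unknown, and the Sobolev estimates have constants which depend on $d$.

This paper compares the two kinds of network directly. Let $\mathrm{err}_{n,B}(f)$ be the infimum of $\|f-f_n\|$ over networks (1) with $\sum|\beta_i|\le B$. Throughout, $0<\varepsilon\le B$, $0<\eta\le1$, and

$$\ell=\log\frac{e\,ndB}{\eta\varepsilon}. \tag{2}$$

The letters $c,C$ denote positive absolute constants. A *compact Hilbert ball* is the image of the unit ball of a Hilbert space under a compact linear map into $L^2(\mu)$. Examples are the unit ball of the reproducing kernel Hilbert space of any bounded continuous kernel, and compactly embedded $L^2$-Sobolev balls of isotropic, anisotropic, mixed or weighted smoothness. For both activations and both input models we prove the following.

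1. If $\mathrm{err}_{n,B}\le\varepsilon$ on a compact Hilbert ball, then one set of $Cnd\,\eta^{-2}\ell^{10}$ nodes attains error $(1+\eta)\varepsilon$ on the whole ball.
2. For any Gaussian prior, the same holds in root mean square with $Cnd\,\ell^9$ nodes.
3. For any single target with $\mathrm{err}_{n,B}\le\varepsilon$, an incremental algorithm which tunes a bounded number of nodes per step attains error $(1+\eta)\varepsilon$ with $Cn\ell^8$ nodes.

In the first two statements, independent random nodes from a suitable class-dependent density cost one more logarithm. The order $nd$ is necessary already for Gaussian inputs. Thus, in these settings, Baum's observation is true up to logarithms when networks are compared by their numbers of adjustable weights.

The third statement concerns constructive methods of the kind studied in [4], [13]. The comparisons of greedy and best $n$-term approximation in [14], [15] rest on restricted isometry, or on a submodularity ratio which is bounded through sparse eigenvalues. Neural nodes can be arbitrarily correlated, so those eigenvalue conditions fail. Our main technical result proves a replacement for them.

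Section II proves this result. Section III derives the algorithm and the three statements. Section IV gives the lower bound, and Section V discusses the scope of the results.

## II. The Gain From Many Nodes Is Controlled by Two Nodes

Let $P_U$ denote the orthogonal projection onto $U$. Put

$$g_a(x)=(a\cdot x)^k\operatorname{sgn}(a\cdot x),$$

and let $J_a$ be the space of functions $p(x)\operatorname{sgn}(a\cdot x)$, where $p$ is a homogeneous polynomial of degree $k$. For $k=0$, the space $J_a$ is spanned by the node $g_a$, and we set $\mathcal L=\{0\}$. For $k=1$, let $\mathcal L$ be the space of linear functions. Then $\sigma(a\cdot x)\in g_a/2+\mathcal L$. Moreover, $a\mapsto g_a$ is continuously differentiable in $L^2(\mu)$, with directional derivatives $\partial_wg_a=(w\cdot x)\operatorname{sgn}(a\cdot x)\in J_a$.

*Inner products between elements of the spaces $J_a$ may be computed under the standard Gaussian measure $\gamma$.* Indeed, the product of two such elements is even and homogeneous of degree $2k$. Its integral is therefore a fixed multiple of its integral over $\mathbb S$, by polar coordinates in Model A and by central projection onto a hemisphere in Model B. The multiple is determined by $\|g_o\|=1$, where $o=(0,\dots,0,1)$.

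For $k=1$, the space $\mathcal L$ is orthogonal to every $J_a$ in Model A, by parity. It equals $J_o$ in Model B.

*Definition II.1:* A space $V$ is *local on* a finite set $Z\subset\mathbb S$ if $V=\sum_{z\in Z}V_z$ for subspaces satisfying $g_z\in V_z\subset J_z$.

*Definition II.2:* A *node functional* is a finite sum

$$\Lambda v=\sum_{a}\big(\beta_av(a)+\partial_{w_a}v(a)\big),\qquad a\in\mathbb S,\quad w_a\perp a,$$

where all $w_a=0$ if $k=0$. It is *balanced* if $\Lambda(v(-\,\cdot))=(-1)^{k+1}\Lambda v$ for all $v$. We write $F_\Lambda=\Lambda(a\mapsto g_a)$ and $(\varphi\Lambda)v=\Lambda(\varphi v)$.

Put $\nu=k+3/2$ and $G_s(a,a')=e^{-s|a-a'|^2/2}$. The energy of $\Lambda$ at scale $s>0$ is $\mathcal E_s(\Lambda)=(\Lambda\otimes\Lambda)G_s$. For any center $a_0\in\mathbb R^d$ and $y=a-a_0$, expanding $e^{s\,y\cdot y'}$ gives

$$\mathcal E_s(\Lambda)=\sum_{p\ge0}\frac{s^p}{p!}\big|\Lambda\big(e^{-s|y|^2/2}y^{\otimes p}\big)\big|^2, \tag{3}$$

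where tensors carry the Euclidean norm.

### A. Necessary Lemmas

*Lemma II.1 [19]:* If $\Psi\in L^2(\gamma)$ is complex valued and $\Psi_p$ is its Hermite component of degree $p$, then $\sum_p3^{-p}\|\Psi_p\|_2^2\le\|\Psi\|_{4/3}^2$.

*Lemma II.2:* Every node functional satisfies

$$\|F_\Lambda\|^2\le C\int_1^\infty s^{-\nu}\mathcal E_s(\Lambda)\,ds.$$

If $\Lambda$ is balanced, the integral is also at most $C\|F_\Lambda\|^2$.

*Proof:* Let $\hat g_q$ be the coefficients of $y^k\operatorname{sgn}y$ in the orthonormal Hermite basis. They vanish for $q\equiv k\pmod 2$, and otherwise $\hat g_q^2\asymp(1+q)^{-\nu}$. For $k=0$ this follows from $\sum\hat g_q^2z^q=(2/\pi)\arcsin z$. For $k=1$, the constant coefficient is positive, and integration by parts shows that the $q$th coefficient is $q^{-1/2}$ times the $(q-1)$th coefficient of the sign function.

The degree-$q$ component of $g_a$ is an isometric image of $\hat g_qa^{\otimes q}$. Hence

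$$\|F_\Lambda\|^2=\sum_q\hat g_q^2\,|\Lambda(a^{\otimes q})|^2 .$$

By (3) with $a_0=0$, the integral is the same sum with weights $\int_1^\infty e^{-s}s^{q-\nu}ds/q!\asymp(1+q)^{-\nu}$. For balanced $\Lambda$, the terms with $q\equiv k\pmod2$ vanish. ∎

*Lemma II.3:* For $a,a_0\in\mathbb S$ we have $\operatorname{dist}(g_{a_0},J_a)\le C|a-a_0|^{k+1/2}$. If $k=1$, also $\operatorname{dist}(\partial_wg_{a_0},J_a)\le C|w||a-a_0|^{1/2}$.

*Proof:* Approximate $p(x)\operatorname{sgn}(a_0\cdot x)$ by $p(x)\operatorname{sgn}(a\cdot x)$. The signs differ on a double wedge $D$ with $\gamma(D)\le|a-a_0|/2$. Membership in $D$ depends only on the polar angle in a plane containing $a$ and $a_0$. Conditioning on that angle gives $\int_D(w\cdot x)^2d\gamma\le2|w|^2\gamma(D)$ for every $w$. Finally, $|a_0\cdot x|\le|(a_0-a)\cdot x|$ on $D$. ∎

We next need a smooth partition of unity whose constants do not depend on $d$. Fix a smooth $\chi\ge0$ supported in $(-1,1)$. Put $\tilde\chi(\alpha)=\int\chi(z)e^{-\alpha z}dz$, and normalize $\chi$ so that $\tilde\chi(1)=1$. The function $\kappa(\xi)=|\tilde\chi(\frac12+i\xi)|^2/2\pi$ decays faster than every power.

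A *cell* is a pair $u=(\omega,\zeta)\in\mathbb R^d\times\mathbb R$. Cells carry the measure $du=e^{-\zeta}d\zeta\,d\gamma(\omega)$. At scale $t>0$ set

$$X_\omega(y)=t\,\omega\cdot y-\tfrac12t^2|y|^2,\qquad \varphi^t_u(y)=\chi(\zeta+X_\omega(y)).$$

The cell is *active at* $y$ if $|\zeta+X_\omega(y)|\le1$.

*Lemma II.4:* For all $y,y'\in\mathbb R^d$,

$$\int\varphi_u^t(y)\,du=1, \tag{4}$$

$$\int\varphi^t_u(y)\varphi^t_u(y')\,du=\int\kappa(\xi)\,G_{t^2(1/4+\xi^2)}(y,y')\,d\xi. \tag{5}$$

The cells active at both $y$ and $y'$ have measure at most $6e^{-t^2|y-y'|^2/8}$.

*Proof:* For complex $\alpha$, a change of variable gives

$$\int\varphi^t_u(y)e^{-\alpha\zeta}d\zeta=\tilde\chi(\alpha)e^{\alpha X_\omega(y)}. \tag{6}$$

Taking $\alpha=1$ and integrating in $\omega$ proves (4). For $\alpha=\frac12+i\xi$ we have $\alpha^2-\alpha=-|\alpha|^2$, and hence

$$\int e^{\alpha X_\omega(y)+\bar\alpha X_\omega(y')}d\gamma(\omega)=G_{t^2|\alpha|^2}(y,y'). \tag{7}$$

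Plancherel's theorem in $\zeta$, together with (6) and (7), gives (5).

If a cell is active at both points, then $e^{-\zeta}\le e^{1+(X_\omega(y)+X_\omega(y'))/2}$. For fixed $\omega$, the variable $\zeta$ then lies in an interval of length $2$. Now use (7) with $\xi=0$. ∎

Identity (5) may be differentiated once in each variable under the integrals, since this only introduces factors of polynomial growth in $\omega$ and $\xi$.

The next lemma says that a cluster of nodes is controlled by its fine-scale energy, however large its coefficients are.

*Lemma II.5:* Let $N\ge3$, and let $\Lambda$ be supported on at most $N$ points within distance $\rho>0$ of $a_0\in\mathbb S$. Put

$$\tau=\frac1{\rho\sqrt{\log N}},\qquad s_0=\frac{\tau^2}8,\qquad Q=\int_{s_0}^\infty s^{-\nu}\mathcal E_s(\Lambda)\,ds.$$

Then $F_\Lambda=m\,g_{a_0}+\partial_wg_{a_0}+F'$, where $w=0$ if $k=0$, and

$$\tau^{-2k-1}m^2+\tau^{-1}|w|^2+\|F'\|^2\le CQ. \tag{8}$$

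*Proof:* Write $y=a-a_0$. For complex $s$, define the square-summable sequence of tensors

$$\mathbf M(s)=\Big(\sqrt{s_0^p/p!}\;\Lambda\big(e^{-s|y|^2/2}y^{\otimes p}\big)\Big)_{p\ge0}.$$

It is an entire function of $s$.

a) We first prove that

$$\|\mathbf M(s)\|^2\le C\tau^{2k+1}Q\qquad\text{for }|s|\le s_0. \tag{9}$$

Fix $t\in[\tau,2\tau]$ and let $\Phi(u)=\Lambda(\varphi_u^t(y))$. By (5),

$$I_t:=\int\Phi^2du=\int\kappa(\xi)\,\mathcal E_{t^2(1/4+\xi^2)}(\Lambda)\,d\xi .$$

Choose $\alpha$ with $\alpha(1-\alpha)t^2=s$ and $\operatorname{Re}\alpha\ge1/2$. Then $|1-\alpha|\le1/4$, so $\operatorname{Re}\tilde\chi(\alpha)\ge c$. By (6),

$$\Psi(\omega):=\Lambda\big(e^{\alpha X_\omega(y)}\big)=\frac1{\tilde\chi(\alpha)}\int\Phi(\omega,\zeta)e^{-\alpha\zeta}d\zeta .$$

Let $T(\omega)$ be the maximum of $t|\omega\cdot y|$ over the support of $\Lambda$. Since $t|y|\le2/\sqrt{\log N}$ there, $\Phi$ vanishes unless $|\zeta|\le3+T$. The Cauchy–Schwarz inequality gives

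$$|\Psi(\omega)|\le Ce^{T(\omega)}\Big(\int\Phi^2e^{-\zeta}d\zeta\Big)^{1/2}.$$

For $z\ge4$, the union bound gives $\gamma(T>z)\le2N^{1-z^2/8}\le2e^{-z^2/16}$. Thus $\|e^T\|_4\le C$, and Hölder's inequality yields $\|\Psi\|_{4/3}^2\le CI_t$.

We have

$$e^{\alpha X_\omega(y)}=e^{-s|y|^2/2}\exp\big(\alpha t\,\omega\cdot y-\tfrac12\alpha^2t^2|y|^2\big),$$

and the last factor is the Hermite generating function. Therefore

$$\|\Psi_p\|_2^2=\frac{|\alpha t|^{2p}}{p!}\big|\Lambda\big(e^{-s|y|^2/2}y^{\otimes p}\big)\big|^2 .$$

Since $|\alpha t|^2/3\ge s_0$, Lemma II.1 gives $\|\mathbf M(s)\|^2\le CI_t$.

Integrate this inequality against $dt/t$ over $[\tau,2\tau]$. For fixed $\xi$, the substitution $s'=t^2(1/4+\xi^2)$ shows that

$$\int_\tau^{2\tau}\mathcal E_{t^2(1/4+\xi^2)}(\Lambda)\frac{dt}t\le\big(\tau^2(1+4\xi^2)\big)^{\nu-1}Q.$$

As $2\nu-2=2k+1$ and $\kappa$ decays rapidly, (9) follows.

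b) Put $m=\Lambda(1)$. If $k=1$, let $w$ be the component of $\Lambda(y)$ orthogonal to $a_0$. The bounds on $m$ and $w$ in (8) follow from (9) at $s=0$. Define

$$\Lambda'v=\Lambda v-m\,v(a_0)-\partial_wv(a_0),\qquad F'=F_{\Lambda'}.$$

Since $\mathcal E_s(\Lambda')\le3(\mathcal E_s(\Lambda)+m^2+s|w|^2)$, we have

$$\int_{s_0}^\infty s^{-\nu}\mathcal E_s(\Lambda')\,ds\le CQ.$$

By Lemma II.2, it remains to treat $1\le s\le s_0$. We use expansion (3) for $\Lambda'$.

- The terms with $p>k$ are the same as for $\Lambda$. Their sum is at most $(s/s_0)^{k+1}\|\mathbf M(s)\|^2$.
- The term $p=0$ is $|\Lambda(e^{-s|y|^2/2}-1)|^2$, which is at most $\|\mathbf M(s)-\mathbf M(0)\|^2$.
- If $k=1$, the term $p=1$ is $s\,|\Lambda((e^{-s|y|^2/2}-1)y)+\Lambda(a_0\cdot y)a_0|^2$. On the sphere $a_0\cdot y=-|y|^2/2$, so this term is at most $2\|\mathbf M(s)-\mathbf M(0)\|^2+2s\|\mathbf M'(0)\|^2$.

Apply the Schwarz lemma and Cauchy's estimate to (9), and use $s\le s^2$. This gives

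$$\mathcal E_s(\Lambda')\le C(s/s_0)^{k+1}\tau^{2k+1}Q.$$

Finally, $\int_0^{s_0}s^{-\nu}(s/s_0)^{k+1}ds=2s_0^{-k-1/2}\le C\tau^{-2k-1}$. ∎

### B. The Two-Node Inequality

*Theorem II.1:* In Model A or B, let $V$ be local on $Z$, and put $W=\mathcal L+V$. Let $S\subset\mathbb S$ be a nonempty set of at most $n$ points such that distinct points of $S\cup(-S)$ are at least $\delta$ apart, where $0<\delta\le1$. Put $N=2(|Z|+n+1)$. Then every $r\perp W$ satisfies

$$\big\|P_{W+\operatorname{span}\{g_a:\,a\in S\}}\,r\big\|^2\le Cn\log^7\!\Big(\frac N\delta\Big)\max_{a,a'\in S}\big\|P_{W+J_a+J_{a'}}\,r\big\|^2. \tag{10}$$

*Proof:* We glue together the projections of $r$ associated with single positions, one scale at a time.

We may assume $W=V$. In Model A, the space $\mathcal L$ contributes to neither side. In Model B with $k=1$, the space $W$ is itself local on $Z\cup\{o\}$, and we enlarge $Z$ while keeping $N$. Put $\tilde S=S\cup(-S)$ and $\Theta=\tilde S\cup Z\cup(-Z)$, so that $|\Theta|\le N$. Let $H^2$ be the maximum in (10), and let $L=\sqrt{\log N}$. It suffices to prove

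$$|\langle r,F\rangle|\le C\sqrt n\,L^5\log(N/\delta)\,H\|F\| \tag{11}$$

for every $F\in V+\operatorname{span}\{g_a:a\in S\}$.

Since $g_{-a}=(-1)^{k+1}g_a$, symmetrization gives $F=F_\Lambda$ for a balanced functional $\Lambda=\Lambda_V+\Lambda_S$ supported on $\Theta$. Here $\Lambda_S$ consists of evaluations on $\tilde S$. The functional $\Lambda_V$ consists of evaluations at points $z$ with $g_z\in V$, and of derivatives at such points with $\partial_wg_z\in V$. By the product rule,

$$F_{\varphi\Lambda_V}\in V\qquad\text{for every smooth }\varphi. \tag{12}$$

a) *Local projections.* For $a\in\tilde S$ put $h_a=P_{V+J_a}r$. Then $h_a\perp V$ and $\|h_a\|\le H$, and $h_a-r\perp J_a$.

Given also $a_0\in\tilde S$, put $h=P_{V+J_a+J_{a_0}}r$. Then $h-r\perp J_{a_0}$, while $h-h_a$ is orthogonal to $J_a$ and has norm at most $H$. Consequently,

$$|\langle h_a-r,\psi\rangle|\le H\operatorname{dist}(\psi,J_a)\qquad\text{for }\psi\in J_{a_0}. \tag{13}$$

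b) *Telescoping.* Order $\tilde S$ arbitrarily. Cells of level $j\ge0$ have scale $2^j$, which we omit from the notation $\varphi_u$. If a cell $u$ of level $j\ge1$ is active somewhere on $\tilde S$, let $a$ be the first such point and put $h_u=h_a$. In all other cases, including level $0$, put $h_u=0$. For $a\in\tilde S$ define

$$v_j(a)=\int_{\text{level }j}\varphi_u(a)\langle h_u,g_a\rangle\,du.$$

Then $v_0=0$. By Lemma II.4, the measure of the cells active at two distinct points of $\tilde S$ tends to zero. Hence $v_j(a)\to\langle r,g_a\rangle$.

Let $u$ have level $j$ and $u'$ have level $j+1$. By (4),

$$v_{j+1}(a)-v_j(a)=\iint\varphi_u(a)\varphi_{u'}(a)\langle h_{u'}-h_u,g_a\rangle\,du\,du'.$$

Let $D_j$ be the set of pairs with $h_u\ne h_{u'}$ that have a common active point in $\tilde S$. Only these pairs contribute. Apply $\Lambda_S$ and sum over $j$. By (12), and because $r,h_u,h_{u'}\perp V$, we may then replace $\Lambda_S$ by $\Lambda$. With $\Lambda_{uu'}=\varphi_u\varphi_{u'}\Lambda$, we obtain

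$$\langle r,F\rangle=\sum_{j\ge0}\iint_{D_j}\big\langle h_{u'}-h_u,F_{\Lambda_{uu'}}\big\rangle\,du\,du'. \tag{14}$$

c) *One pair of cells.* Let $t=2^j$ and $(u,u')\in D_j$. Let $a_0$ be the first common active point in $\tilde S$. Let $\rho$ be the larger of $1/t$ and the greatest distance from $a_0$ to a point of $\Theta$ at which $u$ or $u'$ is active. Put

$$Q_{uu'}=\int_0^\infty(s+t^2)^{-\nu}\mathcal E_s(\Lambda_{uu'})\,ds.$$

We claim that

$$\big\langle h_{u'}-h_u,F_{\Lambda_{uu'}}\big\rangle^2\le CH^2(t\rho L)^5Q_{uu'}. \tag{15}$$

For $j=0$ this follows from Lemma II.2.

For $j\ge1$, apply Lemma II.5 to $\Lambda_{uu'}$, with $\tau=1/(\rho L)\le t$. Both $h_u$ and $h_{u'}$ are associated with points within $\rho$ of $a_0$. By (13), Lemma II.3 and (8), the inner product is at most

$$CH\big(|m|\rho^{k+1/2}+|w|\rho^{1/2}+\|F'\|\big)\le CH\sqrt Q$$

in absolute value, because $\tau\rho\le1$. For $s\ge\tau^2/8$ we have $(s+t^2)/s\le9(t\rho L)^2$. Since $2\nu\le5$, it follows that $Q\le C(t\rho L)^5Q_{uu'}$. This proves (15).

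d) *Total energy at one level.* Use (5) twice, together with $G_sG_{s'}=G_{s+s'}$. This gives

$$\iint\mathcal E_s(\Lambda_{uu'})\,du\,du'=\iint\kappa(\xi)\kappa(\xi')\,\mathcal E_{s+\lambda t^2}(\Lambda)\,d\xi\,d\xi',$$

where $\lambda=\frac54+\xi^2+4\xi'^2$. We have $(s+t^2)^{-\nu}\le\lambda^\nu(s+\lambda t^2)^{-\nu}$ and $\lambda t^2\ge1$. Since $\Lambda$ is balanced, Lemma II.2 gives

$$\iint Q_{uu'}\,du\,du'\le C\int_1^\infty s^{-\nu}\mathcal E_s(\Lambda)\,ds\le C\|F\|^2. \tag{16}$$

e) *Sizes of the cells.* Fix $a_0$. By Lemma II.4, the pairs in $D_j$ with this first common point have measure at most $36$. For $z>1$, those which also satisfy $t\rho\ge z$ have measure at most $72Ne^{-z^2/8}$. Integrating these tail bounds and summing over $a_0$ gives

$$A_j:=\iint_{D_j}(t\rho)^5\,du\,du'\le CnL^5.$$

If $j\ge1$, the condition $h_u\ne h_{u'}$ forces a second point of $\tilde S$ to be active, so $\rho\ge\delta$. When $t\delta\ge8L$, the same tail bound therefore gives

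$$A_j\le CnNe^{-(t\delta)^2/16}\le Cne^{-(t\delta)^2/32}.$$

At most $C\log(N/\delta)$ levels have $t\delta<8L$. Hence

$$\sum_j\sqrt{A_j}\le C\sqrt n\,L^{5/2}\log(N/\delta).$$

By (15), (16) and the Cauchy–Schwarz inequality, the $j$th term of (14) is at most $CHL^{5/2}\sqrt{A_j}\,\|F\|$ in absolute value. Summing proves (11). ∎

*Remark 1:* The existing positions $Z$ need no separation, and their number enters only through its logarithm. This is what allows (10) to be iterated.

*Remark 2:* Gluing local interpolants is the method of Whitney's extension theorem. Controlling many points by a bounded number of them is in the spirit of Fefferman's finiteness principle [17]. The use of random partitions to avoid exponential dependence on dimension in extension problems comes from Lee and Naor [16]. The measure on cells is the one underlying Brown–Resnick processes [18].

## III. Incremental Construction of Shared Hidden Nodes

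### A. Single Targets and Gaussian Priors

The following algorithm uses only the second moments of a random target. A single target is the case of a constant random variable. The selection rule does not involve $n$, $B$, $\varepsilon$ or $\eta$.

**Algorithm 1**

Given the law of a target $f$ with $\mathbb E\|f\|^2<\infty$ and a number of steps $I$:

Step 1) **Initialization:** Let $W_0=\mathcal L$.

Step 2) **Growth:** For $i=0,\dots,I-1$:

a) Let $\Gamma_i$ be the supremum of $\mathbb E\langle f,\psi\rangle^2$ over $a,a'\in\mathbb S$ and $\psi\in W_i+J_a+J_{a'}$ with $\psi\perp W_i$ and $\|\psi\|\le1$. Choose $a,a',\psi$ attaining at least $\Gamma_i/2$.

b) Choose $p\in J_a$ and $p'\in J_{a'}$ with $\psi-p-p'\in W_i$. Put
$$W_{i+1}=W_i+\operatorname{span}\{g_a,p,g_{a'},p'\}.$$

Step 3) **Output:** If $k=0$, the space $W_I$ is spanned by at most $2I$ nodes. If $k=1$, replace each added derivative $\partial_wg_a$ by $(g_{a+hw}-g_a)/h$ with a sufficiently small $h>0$. The resulting space lies in the span of at most $8I+2d$ ReLU nodes. For each target, compute the output weights by least squares.

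*Theorem III.1:* Consider hard-limit or ReLU nodes in Model A or B.

a) If $f$ is a fixed target with $\mathrm{err}_{n,B}(f)\le\varepsilon$, then Algorithm 1 gives a network with at most $Cn\ell^8$ nodes and error at most $(1+\eta)\varepsilon$.

b) Let $f$ be a Gaussian random element of $L^2(\mu)$, with any mean and covariance. Suppose that a random variable $B_f\ge0$ satisfies

$$\mathbb EB_f^2\le B^2,\qquad\mathbb E\,\mathrm{err}_{n,B_f}(f)^2\le\varepsilon^2 .$$

Then Algorithm 1 gives at most $Cnd\,\ell^9$ nodes, depending only on the law of $f$ and the stated parameters, whose span $U$ satisfies

$$\mathbb E\operatorname{dist}(f,U)^2\le(1+\eta)^2\varepsilon^2 .$$

*Proof:* In case a) put $B_f=B$. Let $\delta=(\eta\varepsilon/6B)^2$, and let $\mathcal A=-\mathcal A$ be a maximal symmetric $\delta$-separated subset of $\mathbb S$. It is a $\delta$-net with at most $(3/\delta)^d$ points.

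Moving an input weight vector by at most $\delta$ changes its node by at most $2\sqrt\delta$ in norm. For the hard limit this follows from the wedge estimate in Lemma II.3. For the ReLU it follows from the Lipschitz property. Define

$$e(f)=\min_{S\subset\mathcal A,\ 1\le|S|\le n}\operatorname{dist}\big(f,\mathcal L+\operatorname{span}\{g_a:a\in S\}\big).$$

Then $e(f)\le\mathrm{err}_{n,B_f}(f)+2B_f\sqrt\delta$. Hence $\mathbb Ee(f)^2\le\varepsilon_1^2$, where $\varepsilon_1=(1+\eta/3)\varepsilon$.

Put $r_i=f-P_{W_i}f$ and $R_i=\mathbb E\|r_i\|^2$. Nodes have norm at most $1$, so $R_0\le(B+\varepsilon)^2\le4B^2$. The space $W_i$ is the sum of $\mathcal L$ and a space local on at most $2i$ points. Apply Theorem II.1 to each realization of $f$, with the minimizing set $S$. With $N=2(2I+n+1)$, this gives

$$R_i-\varepsilon_1^2\le Cn\log^7(N/\delta)\;\mathbb E\max_{a,a'\in\mathcal A}\|P_{W_i+J_a+J_{a'}}r_i\|^2. \tag{17}$$

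In case a), the maximum is at most $\Gamma_i$.

In case b), the orthogonal complement of $W_i$ in $W_i+J_a+J_{a'}$ has dimension at most $2d$. Choose a $\frac12$-net of its unit sphere with at most $5^{2d}$ points. The union of these nets has at most $(15/\delta)^{2d}$ points $\psi$, and the maximum in (17) is at most $4\max_\psi\langle f,\psi\rangle^2$. Any $m\ge2$ Gaussian variables satisfy $\mathbb E\max_j Y_j^2\le C\log m\cdot\max_j\mathbb EY_j^2$. The expectation in (17) is therefore at most $Cd\ell\,\Gamma_i$.

Put $\Delta=1$ in case a) and $\Delta=d\ell$ in case b). Since $R_{i+1}\le R_i-\Gamma_i/2$, we have

$$(R_{i+1}-\varepsilon_1^2)_+\le\Big(1-\frac{c}{n\Delta\log^7(N/\delta)}\Big)(R_i-\varepsilon_1^2)_+ .$$

Take $I=\lceil C_0n\Delta\ell^8\rceil$ with $C_0\ge3$. Then $\log(N/\delta)\le C\ell\log C_0$, and so

$$R_I-\varepsilon_1^2\le4B^2\exp\big(-cC_0\ell/\log^7C_0\big).$$

For a large absolute constant $C_0$, the right side is at most $(\eta\varepsilon/3)^2$. Thus $\sqrt{R_I}\le(1+2\eta/3)\varepsilon$. This finishes the proof for $k=0$.

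For $k=1$, let $U_h$ be the space formed in Step 3. Every element of $W_I$ is a limit of elements of $U_h$, so $\limsup_{h\to0}\operatorname{dist}(f,U_h)\le\operatorname{dist}(f,W_I)$. These distances are bounded by $\|f\|$. The reverse Fatou lemma gives the stated error for small $h$. In case a), the final approximant uses only one element of $\mathcal L$, which needs two nodes in place of $2d$. ∎

*Remark 3:* The passage from an inequality such as (10) to geometric decrease of the excess error is the standard greedy argument; see [15].

### B. One Hidden Layer for a Whole Hilbert Ball

*Theorem III.2:* Consider hard-limit or ReLU nodes in Model A or B. Let $K$ be a compact Hilbert ball with $\mathrm{err}_{n,B}(f)\le\varepsilon$ for all $f\in K$. Then there are at most $Cnd\,\eta^{-2}\ell^{10}$ nodes whose span $U$ satisfies

$$\sup_{f\in K}\operatorname{dist}(f,U)\le(1+\eta)\varepsilon .$$

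*Proof:* We apply Theorem III.1 repeatedly, each time to a prior concentrated on the directions which are still badly approximated. This reweighting is in the spirit of matrix multiplicative weights [20]. It suffices to obtain error $(1+C\eta)\varepsilon$ for $\eta\le1/8$ and then to rescale $\eta$.

a) Let $K$ be the image of the unit ball under the compact operator $A$. Put $\lambda=(1+\eta)^2\varepsilon^2$. For a span of nodes $U$, define

$$R_U=A^*(\mathrm{Id}-P_U)A,\qquad Y_U=R_U(R_U+\lambda)^{-1}.$$

The squared worst-case error of $U$ is $\|R_U\|$. Both operators are compact and positive semidefinite, and both decrease when $U$ grows.

Let $\varrho$ be a positive semidefinite operator of finite rank and trace $1$. Let $\xi$ be a centered Gaussian vector with covariance $\varrho$. By homogeneity, $f=A\xi$ satisfies the hypothesis of Theorem III.1 b) with $B_f=B\|\xi\|$. Hence, by adding at most $M_0=\lceil Cnd\,\ell^9\rceil$ nodes to any $U$, we obtain $U'$ with $\operatorname{tr}\varrho R_{U'}\le\lambda$. Since $z/(z+\lambda)\le\frac14+\frac z{4\lambda}$ for $z\ge0$,

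$$\operatorname{tr}\varrho Y_{U'}\le\tfrac12. \tag{18}$$

b) Let $E=(Y_U-\frac12-\eta)_+$. It has finite rank and norm at most $1$. If $E=0$, we stop. Otherwise use a) with $\varrho=E^2/\operatorname{tr}E^2$, and put $D=Y_U-Y_{U'}$. Then $0\preceq D\preceq\mathrm{Id}$, and (18) gives $\operatorname{tr}E^2D\ge\eta\operatorname{tr}E^2$. The Cauchy–Schwarz inequality, applied to $E$ and $E^{1/2}DE^{1/2}$, yields

$$\operatorname{tr}(EDED)\ge\eta^2\operatorname{tr}E^2 .$$

Because $DED\preceq D^2\preceq D$, we have $Y_{U'}-\frac12-\eta\preceq E-DED$. By the min–max principle, the new excess $E'=(Y_{U'}-\frac12-\eta)_+$ satisfies

$$\begin{aligned}\operatorname{tr}E'^2&\le\operatorname{tr}E^2-2\operatorname{tr}(EDED)+\operatorname{tr}(ED^2ED^2)\\&\le\operatorname{tr}E^2-\operatorname{tr}(EDED)\le(1-\eta^2)\operatorname{tr}E^2.\end{aligned} \tag{19}$$

c) Start from $U=\{0\}$, and let $m$ be the rank of the initial excess. To bound $m$, apply a) with $\varrho$ equal to $1/m$ times the projection onto the range of that excess. The resulting difference $D$ satisfies $\operatorname{tr}D\ge\eta m$. By the resolvent identity, $D$ has rank at most $M_0$. Thus initially $\operatorname{tr}E^2\le m\le M_0/\eta$.

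By (19), after at most $\lceil\eta^{-2}\log(M_0/\eta^3)\rceil\le C\eta^{-2}\ell$ rounds we have $\|E\|\le\eta$. Then $\|Y_U\|\le\frac12+2\eta$, which means that $\|R_U\|\le\lambda(1+4\eta)/(1-4\eta)$. ∎

*Corollary III.1:* Let $M$ be the number of nodes in Theorem III.1 b) or Theorem III.2. There is a smooth positive density on $\mathbb S$, independent of the individual target, with the following property. For $0<p<1$, any number $M'\ge2M\log(M/p)$ of nodes drawn independently from it attain error at most $(1+2\eta)\varepsilon$ with probability at least $1-p$. The error is in root mean square over the prior, or uniform over $K$, respectively.

*Proof:* For fixed $f$, the distance to the span of $M$ nodes is upper semicontinuous in their input weights. The same holds for the root mean square error, by the reverse Fatou lemma, and for the error over $K$, by compactness. The $M$ constructed nodes therefore have neighborhoods such that any choice of one node from each attains error $(1+2\eta)\varepsilon$. Choose a smooth positive density giving each neighborhood mass at least $1/2M$. The probability that some neighborhood is missed is at most $Me^{-M'/2M}\le p$. ∎

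*Remark 4:* Suppose that a compact Hilbert ball lies in the closed convex hull of the functions $\pm B\sigma(a\cdot x)$. Maurey's estimate, as used in [4], gives $\mathrm{err}_{n,B}\le B/\sqrt n$ on it. By Theorem III.2, $Cnd\log^{10}(nd)$ fixed nodes attain error $2B/\sqrt n$. In our input models, the familiar dimension-independent exponent of tuned networks thus needs no tuning on any such ball.

## IV. Performance Limit of Untuned Nodes

We now show that only the logarithmic factors in these node counts can be improved, for fixed $\eta$.

*Theorem IV.1:* Let $\mu=\gamma$, $n\ge4$ and $d\ge2$, and take either activation. There are absolute constants $\varepsilon,\eta_0>0$, a number $B\le(nd)^C$, a compact Hilbert ball and a Gaussian prior which satisfy the hypotheses of Theorems III.2 and III.1 b), respectively. For each of them, every linear space attaining error $(1+\eta_0)\varepsilon$ has dimension at least $cnd$.

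*Proof:* a) Let $m=\lfloor n/4\rfloor$, and let $a_1,\dots,a_m$ be the unit vectors at angles $\pi l/m$ in a fixed plane. Let $\delta>0$ be small. For a unit vector $w\perp a_l$, write $y=a_l\cdot x$ and $z=w\cdot x$. These are independent standard normal variables. Define

$$T_lw=\gamma(|y|<\delta)^{-1/2}\,z\,(\operatorname{sgn}y)^k\,\mathbf 1_{\{|y|<\delta\}}.$$

This extends to a linear isometry on $a_l^\perp$.

For $k=0$, let $\psi_{l,w}$ be the unit-norm positive multiple of

$$\operatorname{sgn}(y+\delta z)-\operatorname{sgn}(y-\delta z)=2\operatorname{sgn}(z)\mathbf 1_{\{|y|<\delta|z|\}}.$$

For $k=1$, use instead

$$\begin{aligned}&2\sigma(y+\delta z)-2\sigma(y-\delta z)-\sigma(y+2\delta z)+\sigma(y-2\delta z)\\&\qquad=\operatorname{sgn}(yz)\big[2\min(|y|,\delta|z|)-\min(|y|,2\delta|z|)\big].\end{aligned}$$

Before normalization, these functions have norm $\asymp\delta^{k+1/2}$. The product $(T_lw)\psi_{l,w}$ is nonnegative, and it is at least $c/\delta$ on the set $\{\delta/2<|y|<\delta,\ |z|>1\}$. Hence $\langle T_lw,\psi_{l,w}\rangle\ge c_1$ for an absolute constant $c_1\in(0,1]$.

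b) Both $T_lw$ and $\psi_{l,w}$ are bounded in absolute value by

$$C\delta^{-1/2}(1+|x|)\,\mathbf 1_{\{|a_l\cdot x|\le2\delta(1+|x|)\}}.$$

Split $x=\bar x+x^\perp$, with $\bar x$ in the fixed plane. If $m\delta$ is small and the indicators for two different indices both equal $1$, then $|\bar x|\le Cm\delta(1+|x^\perp|)$. Inner products between functions with different indices are therefore at most

$$C\delta^{-1}(m\delta)^2\,\mathbb E(1+|x^\perp|)^4\le Cm^2d^2\delta$$

in absolute value. Choose $\delta=c/(m^3d^2)$ so that this is at most $c_1/2m$.

c) Let $f=\sum_l\lambda_lT_lw_l$ and $\Psi=\sum_l\lambda_l\psi_{l,w_l}$. By a) and b), both $\|f\|^2$ and $\|\Psi\|^2$ lie between $|\lambda|^2/2$ and $3|\lambda|^2/2$, and $\langle f,\Psi\rangle\ge c_1|\lambda|^2/2$. The functions $f$ therefore form a space $\mathcal F$ of dimension $m(d-1)$.

The projection of $f$ onto $\Psi$ is a network with at most $n$ nodes. Its output weights have total size at most $C\sqrt m\,\delta^{-3/2}\|f\|$. Its squared error is at most $(1-c_0)\|f\|^2$, where $c_0=c_1^2/9$.

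Take $\varepsilon^2=1-c_0$, the unit ball of $\mathcal F$, and the centered Gaussian prior on $\mathcal F$ with covariance $\mathrm{Id}/\dim\mathcal F$. Every space of dimension $M$ has mean squared error at least $1-M/\dim\mathcal F$. Its squared worst-case error on the ball is at least as large. Define $\eta_0$ by $(1+\eta_0)^2\varepsilon^2=1-c_0/2$. Error $(1+\eta_0)\varepsilon$ then requires $M\ge c_0m(d-1)/2$. ∎

## V. Discussion and Conclusion

The theorem of [1] says that hidden nodes need not be tuned if enough of them are available. For the networks considered here, and for Hilbert balls and Gaussian priors, enough means about one untuned node for each adjustable weight of the best tuned network. The comparison has no further dependence on dimension beyond logarithms, and it does not require either approximation rate to be known. It also quantifies the sharing of hidden nodes proposed in [1]: if every task in a Hilbert ball is served by its own $n$ nodes, then all of them can share about $nd$ nodes.

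The results have definite limits.

- The nodes or their sampling density are adapted to the class. Every single node generates a Hilbert ball, so a class-independent choice would have to approximate all single nodes at once.
- Output weights are computed by least squares, not by the one-pass rule of [1], and no bound on their size is asserted.
- Each step of Algorithm 1 involves a nonconvex search. We bound the number of nodes, not the running time or the sample size.
- The powers of $\ell$ have not been optimized, and the weight bound $B$ of the tuned network enters through $\ell$.
- The proof uses the two-sided comparison in Lemma II.2. It does not cover sigmoidal or radial basis function nodes, or biased nodes with Gaussian inputs or inputs uniform on a cube.

Section III uses the nodes only through Theorem II.1 and elementary continuity and covering estimates. The main task in extending the results to these other networks is therefore to prove a two-node inequality for them.
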